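\documentclass{ifacconf}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\begin{document}

\begin{frontmatter}

\title{\Large Continuous global detumbling of a rigid body of unknown inertia from a single fixed direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fully actuated rigid body is considered whose only sensor measures one inertially fixed direction. The body must be brought to rest with a prescribed axis pointing along that direction, although the spin about it is not measured. Asymptotic stabilization is shown to be possible if and only if the prescribed axis is not a principal axis of inertia. In that case one continuous periodic controller, with arbitrarily small torque and with the inertia known only through bounds, makes every motion converge exponentially to rest, and almost every motion to the prescribed pointing. No bound on the angular velocity and no persistence of excitation are assumed. This controller stores the measurement over a finite window, and one of its terms is defined implicitly. When the inertia is known, an explicit smooth controller with four states achieves the same with asymptotic convergence. No continuous time-invariant finite-dimensional controller solves the problem, and no Lipschitz controller gives exponential stability.
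\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Controlling a rigid body without rate gyros is a classical problem, and it has been approached in two ways. The first uses passivity to inject damping through a filter of the measured orientation, see \cite{LW96,Tay08}. The second reconstructs the angular velocity with an observer, see \cite{Sal91,BAT16,Sar16}. In both, the global and almost global results rely on the full attitude or on at least two non-collinear directions, as in \cite{TRB13,BBCT16} and, recently, \cite{ABT26}.

\cite{Sar16} builds an observer on two rows of the rotation matrix and closes with two questions. One is the case of a single row, for which persistence of excitation is expected to be needed. The other is global stabilization in closed loop. Here the two are treated together: \emph{can a tumbling body be stopped and pointed with one fixed direction as its only measurement?} This is the situation of a spacecraft left with a Sun sensor. The spin about the Sun line is undetectable in the linearization at rest, and passive damping does not remove it. It is shown below that it can still be removed, from any initial speed and with only bounds on the inertia. Rest can be made exponentially stable exactly when the pointing axis is not principal.

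Compared to \cite{OD03} and \cite{MP15}, who estimate the angular velocity from one direction, the present problem is one of control, and its target is a motion with no excitation at all. The convergence theorem of \cite{MP15} is local and assumes a known inertia, a speed bound and persistent excitation. Compared to the gyroless Sun-pointing mode of \cite{CMG01}, no wheel tachometers are used.

The closest general results concern output feedback for systems that are not observable for every input. For a known model, \cite{Cor94} obtains local stabilization by continuous periodic feedback, and \cite{ST03} obtain semiglobal practical stabilization by sampled feedback. \cite{BGSS20} treat classes of systems with an unobservable target semiglobally, and the semiglobal exponential result of \cite{ABGSS24} assumes observability at the target. In contrast, one fixed controller is obtained here for all initial speeds and a whole family of inertias. To the best of our knowledge, no global solution was available even for a known inertia.

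The design borrows the passive loop of \cite{LW96,TRB13} and, from \cite{Cor94}, the idea of alternating control with a probing whose amplitude vanishes at the target. Two new ingredients make it global. First, the probing torque preserves the angular momentum about the measured direction, so this momentum can be reduced monotonically. Second, the response to the probing cannot be imitated, even approximately, by ever faster motions of other bodies.

Section~\ref{sec:model} gives the model and the problem. Section~\ref{sec:design} contains the main result and its proof. Section~\ref{sec:smooth} presents the smooth controller for a known inertia, and Section~\ref{sec:limits} the obstructions. An example follows in Section~\ref{sec:example}, and some perspectives end the paper.

\section{Model and Measurements}\label{sec:model}

Let $r\in\mathbb{S}^2$ be a fixed inertial direction expressed in body axes, for instance one row of the attitude matrix. With $\omega\in\mathbb{R}^3$ the angular velocity, $J$ the constant inertia matrix and $\tau\in\mathbb{R}^3$ the input torque, the model is
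\begin{equation}\label{eq:model}
\dot r=r\times\omega,\qquad J\dot\omega=(J\omega)\times\omega+\tau .
\end{equation}
Only $r$ is measured. We write $r_\times v:=r\times v$. The angular momentum $m:=J\omega$ and its \emph{axial component} $\mu:=r^TJ\omega$ satisfy
\begin{equation}\label{eq:mu}
\dot\mu=r^T\tau,\qquad \big||m(t)|-|m(0)|\big|\le\int_0^t|\tau| .
\end{equation}
The desired value of $r$ is a given $e\in\mathbb{S}^2$. The working assumptions are the following.

\begin{hypo}[A.1]
The inertia belongs to the set $\mathcal J:=\{J=J^T: J_mI\le J\le J_MI\}$, where $0<J_m\le J_M$ are known.
\end{hypo}

\begin{hypo}[A.2]
The vector $e$ is not a principal axis, i.e. $Je\times e\ne0$.
\end{hypo}

The next identity is bilinear in $(r,z)$ and is checked on a basis of eigenvectors of $J$.

\begin{fact}\label{fact:K}
Let $K:=(\operatorname{tr}J)I-2J$. For all $r,z\in\mathbb{R}^3$,
\[
Jz\times r+Jr\times z-J(r\times z)=z\times Kr .
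\]
\end{fact}

Both controllers are built on the filter and torque
\begin{equation}\label{eq:passive}
\dot{\hat r}=r-\hat r,\qquad \tau_0:=k(e+\hat r)\times r,
\end{equation}
with $k>0$ arbitrary. As in \cite{Sar16}, the filter lives in $\mathbb{R}^3$ rather than on the sphere. The state is $x=(r,\omega,\hat r)\in X:=\mathbb{S}^2\times\mathbb{R}^3\times\mathbb{R}^3$, and $x_\pm:=(\pm e,0,\pm e)$. The proper function
\[
V(x):=\tfrac12\omega^TJ\omega+k(1-e^Tr)+\tfrac k2|\hat r-r|^2
\]
satisfies
\begin{equation}\label{eq:Vdot}
\dot V=-k|\hat r-r|^2+\omega^T(\tau-\tau_0).
\end{equation}
The system with $\tau=\tau_0$ is called the \emph{passive loop}. It conserves $\mu$, so it cannot stop the body unless $\mu(0)=0$.

\emph{Problem statement.} Under A.1--A.2, design a continuous controller that uses only $r$, respects a prescribed torque bound, drives $\omega$ to zero from every initial condition, and makes $x_+$ stable and almost globally attractive.

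Some exceptional set is unavoidable with continuous feedback, because $\mathbb{S}^2$ is not contractible, see \cite{BB00}.

\section{Controller design}\label{sec:design}

\subsection{The controller and the main result}

The controller has period $3$. In each period it listens on $[0,1]$, probes on $[1,2]$, and applies an axial impulse on $[2,3]$. Only $\hat r$ is carried from one period to the next, so it is enough to describe the first period. The torque is
\begin{equation}\label{eq:tau}
\tau=\tau_0+\rho\,p(t)\times r+a\,b(t)\,r,\qquad t\in[0,3],
\end{equation}
where $b,p$ are fixed signals and $\rho,a$ are numbers computed from the measurement.

\emph{The signals.} Let $b(t):=6(t-2)(3-t)$ on $[2,3]$ and $b:=0$ elsewhere, so that $\int b=1$. Choose distinct points $s_{ij}\in(0,1)$, for $i=1,2,3$ and $j\ge1$, that are dense in $(0,1)$ for each $i$. Set
\[
p_i(1+s):=\sum_{j\ge1}2^{-j}\big(\min\{s,s_{ij}\}-s\,s_{ij}\big),\quad s\in[0,1],
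\]
and $p:=0$ outside $[1,2]$. Then $p$ is Lipschitz and $|p|\le1/2$. It has one-sided derivatives everywhere, and at $1+s_{ij}$ they differ by $-2^{-j}$ times the $i$th basis vector. This gives the only further property that is needed.

\begin{itemize}
\item[(P)] If $M(t)$ is a $C^1$ matrix function and $Mp$ is $C^1$ on an open subinterval of $(1,2)$, then $M=0$ there.
\end{itemize}

\emph{The probing amplitude.} With parameters $D_0\in(0,1]$ and $\varepsilon\in(0,1/2]$, define
\begin{gather}
D:=\int_0^1|\hat r-r|^2dt,\qquad S:=D+\int_0^1|e\times r|^2dt,\nonumber\\
\tilde\rho:=\varepsilon S\,(D_0-D),\qquad \rho:=\max\{\tilde\rho,0\}.\label{eq:rho}
\end{gather}
Since $S\le1+D$, one has $\rho\le\varepsilon$.

\emph{The impulse.} The \emph{record} is the restriction of $(r,\hat r)$ to $[0,2]$. It belongs to $\mathcal Y:=C([0,2],\mathbb{R}^6)$, equipped with the uniform norm. For $\xi=(J,x)\in\Xi:=\mathcal J\times X$, let $\Phi(\xi)$ be the record produced by the inertia $J$ from the initial state $x$. The map $\Phi$ and the numbers $D,S,\rho,\mu$ are continuous functions of $\xi$, and $\mu$ is constant on $[0,2]$ by \eqref{eq:mu}. The desired impulse is
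\begin{equation}\label{eq:alpha}
\alpha(\xi):=-\varepsilon\,\frac{\mu}{1+\mu^2}\,\frac{\rho^2}{\rho^2+\mu^{12}},
\end{equation}
with $\alpha:=0$ when $\rho=\mu=0$. It is continuous on $\Xi$, but it involves the unmeasured $\mu$. The controller therefore takes $a:=\mathcal A(\text{record})$, where $\mathcal A$ is a functional such that
\begin{equation}\label{eq:A}
\mathcal A(\Phi(\xi))=\alpha(\xi)\qquad\text{for all }\xi\in\Xi .
\end{equation}
The existence of a continuous $\mathcal A$ is part of the main result.

\begin{thm}\label{thm:main}
Let $e$, $k$, $J_m$ and $J_M$ be given. There exist $D_0\in(0,1]$ and $\varepsilon_0\in(0,1/2]$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$.
\begin{itemize}
\item[(i)] There is a continuous $\mathcal A:\mathcal Y\to[-\varepsilon/2,\varepsilon/2]$ satisfying \eqref{eq:A}. The resulting controller does not depend on $J$. Its torque is continuous in time, and $|\tau|\le2k+\varepsilon$ whenever $|\hat r(0)|\le1$.
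\item[(ii)] For every $J$ satisfying A.1--A.2 and every $x(0)\in X$, the closed-loop solution converges exponentially to $x_+$ or to $x_-$. In particular $\omega\to0$ exponentially.
\item[(iii)] For every such $J$, the equilibrium $x_+$ is exponentially stable, and its basin of attraction is open and of full measure in $X$.
\end{itemize}
\end{thm}

The controller starts at the beginning of a period. Exponential stability means $|x(t)-x_+|\le C\exp(-ct)|x(0)-x_+|$ for $x(0)$ near $x_+$. The rates depend on $J$, and the multiplicative constant in (ii) depends also on $x(0)$. By \eqref{eq:mu}, no bounded torque can give such an estimate uniformly on $X$.

\subsection{What the record determines}

Assumption A.2 is not used in this subsection. The first lemma says that $r$ can look slow on a fast body only if it is aligned with the momentum.

\begin{lem}\label{lem:fast}
Consider solutions of \eqref{eq:model} with $J_j\in\mathcal J$ and uniformly bounded torques on intervals $T_j=[t_j,t_j+1/L_j]$, where $L_j\to\infty$ and $|m_j(t_j)|/L_j\to1$. If
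\[
L_j\int_{T_j}|r_j-v_j|^2dt\to0
\]
for some constant vectors $v_j$, then $|\mu_j(t_j)|/L_j\to1$.
\end{lem}

\begin{pf}
The functions $r_j(t_j+s/L_j)$ and $\omega_j(t_j+s/L_j)/L_j$ of $s\in[0,1]$ solve \eqref{eq:model} with torque $\tau_j/L_j^2$. Any subsequence has a further subsequence that converges uniformly to a torque-free solution, with $J\in\mathcal J$, $|J\omega|=1$ and $r$ constant. For this solution $\omega=\sigma r$ with $\sigma\ne0$, and $\dot\sigma Jr=\sigma^2Jr\times r$. The two sides are orthogonal, so both vanish. Hence $J\omega=\pm r$.
\end{pf}

\begin{lem}\label{lem:threshold}
There are $D_0\in(0,1]$ and $L>0$ such that every $\xi\in\Xi$ with $D(\xi)\le D_0$ satisfies
\[
|\hat r|\le3,\qquad |J\omega|\le\max\{L,2|\mu|\}.
\]
\end{lem}

\begin{pf}
If $D\le1$, then $|\hat r-r|\le1$ at some time in $[0,1]$, and $\int_0^1|\dot{\hat r}|\le1$. So $|\hat r|\le3$ and $|\tau|\le4k$ on $[0,1]$.

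If the second claim fails, there is a sequence with $D_j\to0$, $L_j:=|m_j(0)|\to\infty$ and $|\mu_j|\le L_j/2$. Among $\lfloor L_j\rfloor$ non-overlapping subintervals of $[0,1]$ of length $1/L_j$, some $T_j$ satisfies $L_j\int_{T_j}|r_j-\hat r_j|^2\le2D_j$. On it $\hat r_j$ varies by at most $4/L_j$, and $|m_j|=L_j+O(1)$ by \eqref{eq:mu}. Lemma~\ref{lem:fast} gives $|\mu_j|/L_j\to1$, a contradiction.
\end{pf}

This $D_0$, which does not depend on $\varepsilon$, is fixed from now on. The next lemma shows that the probing leaves a trace on every motion.

\begin{lem}\label{lem:rough}
Let $\rho(\xi)>0$. Then
\begin{itemize}
\item[(a)] $r$ is not $C^3$ on any open subinterval of $(1,2)$;
\item[(b)] if $B$ is a constant symmetric matrix and $r^TBr=0$ on $(1,2)$, then $B=0$.
\end{itemize}
\end{lem}

\begin{pf}
The torque is continuous, so $x$ is $C^1$ and $r$ is $C^2$. On $(1,2)$,
\begin{equation}\label{eq:rdd}
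\ddot r=f+\rho Np,\qquad N:=r_\times^TJ^{-1}r_\times,
\end{equation}
where $f:=(r\times\omega)\times\omega+r\times J^{-1}(J\omega\times\omega+\tau_0)$. Both $f$ and $N$ are $C^1$. The symmetric matrix $N$ has kernel $\mathbb{R}r$ and range $r^\perp$. Since $N\neq0$, (P) gives (a).

For (b), differentiating twice gives
\[
\rho\,r^TBNp=-\dot r^TB\dot r-r^TBf,
\]
which is $C^1$. By (P), $NBr=0$, so $Br$ is parallel to $r$. Since $r^TBr=0$, it follows that $Br=0$ on $(1,2)$. Then $B\ddot r=0$, and (P) gives $BN=0$. Thus $B$ vanishes on $r$ and on $r^\perp$.
\end{pf}

\begin{lem}\label{lem:inj}
If $\Phi(\xi_1)=\Phi(\xi_2)$ and $\rho(\xi_1)>0$, then $\xi_1=\xi_2$.
\end{lem}

\begin{pf}
The two motions share $r$, $\hat r$ and therefore $\rho$. By \eqref{eq:rdd} and (P), $N_1=N_2$ on $(1,2)$. So the quadratic form of $J_1^{-1}-J_2^{-1}$ vanishes on all the planes $r(t)^\perp$. By Lemma~\ref{lem:rough}(a), $r$ is not constant, so there are infinitely many such planes. A nonzero quadratic form vanishes on at most two. Hence $J_1=J_2=:J$.

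Equality of $\dot r$ gives $\omega_1-\omega_2=hr$ for a scalar $C^1$ function $h$. Suppose $x_1\ne x_2$. By uniqueness of solutions, $h$ never vanishes on $[0,2]$. Let $\bar\omega:=(\omega_1+\omega_2)/2$, so that $\dot r=r\times\bar\omega$. Subtracting the two Euler equations and using Fact~\ref{fact:K},
\[
\dot h\,Jr=h\,\bar\omega\times Kr .
\]
Taking the cross product with $Jr$ yields
\[
(r^TJKr)\,\bar\omega=\bar\mu\,Kr,
\]
where $\bar\mu:=(\mu_1+\mu_2)/2$ is constant. The matrix $JK$ is symmetric, and it is nonzero because $\operatorname{tr}K=\operatorname{tr}J>0$. By Lemma~\ref{lem:rough}(b), $r^TJKr\ne0$ on some subinterval of $(1,2)$. There
\[
\dot r=\bar\mu\,\frac{r\times Kr}{r^TJKr},
\]
so $r$ is $C^\infty$. This contradicts Lemma~\ref{lem:rough}(a).
\end{pf}

As the speed is unbounded, injectivity alone does not give a continuous inverse. The following lemma excludes imitation by fast motions.

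\begin{lem}\label{lem:alias}
If $\Phi(\xi_j)\to\Phi(\xi)$ in $\mathcal Y$ and $\rho(\xi)>0$, then $\xi_j\to\xi$.
\end{lem}

\begin{pf}
By continuity of $\Phi$ and Lemma~\ref{lem:inj}, it suffices to show that $L_j:=|m_j(0)|$ is bounded. Suppose $L_j\to\infty$ along a subsequence. The torques are uniformly bounded on $[0,2]$, so $|m_j|=L_j+O(1)$ there. The $r_j$ converge uniformly and are thus equicontinuous. Lemma~\ref{lem:fast} with $t_j=0$ then gives $|\mu_j|/L_j\to1$. Put $u_j:=m_j/|m_j|$. Since $r_j^Tu_j=\mu_j/|m_j|$ and $\mu_j$ is constant, a further subsequence satisfies $u_j\to\pm r$ uniformly on $[0,2]$, with a fixed sign.

Write $J_j^{-1}=c_jI+c_j'B_j$, where $B_j$ is symmetric, traceless and of unit norm. If $J_j$ is a multiple of $I$, take $c_j'=0$ and any such $B_j$. Euler's equation reads
\[
\dot u_j=c_j'|m_j|\,u_j\times B_ju_j+\frac{(I-u_ju_j^T)\tau_j}{|m_j|}.
\]
The first term is orthogonal to $B_ju_j$, so $\frac{d}{dt}(u_j^TB_ju_j)=O(1/L_j)$. Pass to a subsequence with $B_j\to B$. Then $r^TBr$ equals a constant $c$ on $[0,2]$. Lemma~\ref{lem:rough}(b) gives $B=cI$, which is impossible for a traceless matrix of unit norm.
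\end{pf}

\emph{Proof of Theorem~\ref{thm:main}(i).} Let $Z$ be the closure of $\Phi(\Xi)$, and let $\Phi(\xi_j)\to y\in Z$. If $y=\Phi(\xi)$ with $\rho(\xi)>0$, then $\alpha(\xi_j)\to\alpha(\xi)$ by Lemma~\ref{lem:alias}.

For every other $y$, we claim that $\alpha(\xi_j)\to0$. Otherwise $|\alpha(\xi_j)|$ stays above a positive constant along a subsequence. By \eqref{eq:rho}--\eqref{eq:alpha}, $D(\xi_j)<D_0$ and $\mu_j$ is bounded along it. By Lemma~\ref{lem:threshold} it has a limit point $\xi$. Then $\Phi(\xi)=y$ and $\alpha(\xi)\ne0$, so $\rho(\xi)>0$, a contradiction.

Thus $\mathcal A(y):=\lim\alpha(\xi_j)$ exists and depends only on $y\in Z$. Constant sequences give \eqref{eq:A}, and a diagonal argument gives continuity on $Z$. Tietze's theorem extends $\mathcal A$ continuously to $\mathcal Y$ with the same bound $\varepsilon/2$. One such extension is given, for $y\notin Z$, by the formula of \cite{Hau19}:
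\begin{equation}\label{eq:hausdorff}
\mathcal A(y)=\inf_{\xi\in\Xi}\Big\{\alpha(\xi)+\frac{\|y-\Phi(\xi)\|}{\operatorname{dist}(y,Z)}-1\Big\}.
\end{equation}
Finally, the ball $|\hat r|\le1$ is forward invariant, $|\rho p|\le\varepsilon/2$ and $|ab|\le3\varepsilon/4$. The signals $p$ and $b$ are continuous and never nonzero together. The claims on the torque follow. \hfill$\Box$

\subsection{Stability analysis}

Two properties of the passive loop are needed. Below, $C$ and $c$ denote positive constants that may change from line to line.

\begin{lem}\label{lem:defect}
For every compact $\mathcal K\subset\Xi$ there is $C$ such that, along the passive loop started from any $\xi\in\mathcal K$ and for $t\in[0,1]$,
\begin{equation}\label{eq:defect}
|\dot x|+|\omega-\sigma r|+|\sigma^2Jr\times r+k\,e\times r|\le C\sqrt{D},
\end{equation}
where $\sigma:=\mu/(r^TJr)$.
\end{lem}

\begin{pf}
Let $\delta x=(\delta r,\delta\omega,\delta\hat r)$ solve the variational equation along the motion, with $\delta x(0)\in\ker d\mu$. It stays in $\ker d\mu$ because $\mu$ is conserved. Suppose $\delta\hat r=0$ on $[0,1]$. The filter equation gives $\delta r=0$. Then $r\times\delta\omega=0$ and $r^TJ\delta\omega=0$, so $\delta\omega=0$. Hence the quadratic form $\delta x(0)\mapsto\int_0^1|\delta\hat r|^2$ is positive definite on $\ker d\mu$. By compactness it is so uniformly over $\mathcal K$.

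Apply this to $\delta x=\dot x$, for which the form equals $D$. It gives $|\dot x(0)|\le C\sqrt D$, and Gronwall's lemma extends the bound to $[0,1]$. The vector $w:=\omega-\sigma r$ satisfies $r^TJw=0$ and $r\times w=\dot r$, so $|w|\le C|\dot r|$. The last term of \eqref{eq:defect} is bounded by substituting $\omega=\sigma r+w$ and $\hat r=r-\dot{\hat r}$ in Euler's equation.
\end{pf}

\begin{lem}\label{lem:lin}
Let $F_\pm$ be the linearization of the passive loop at $x_\pm$, restricted to its invariant hyperplane $E_\pm:=\ker d\mu(x_\pm)$. Then $F_+$ is Hurwitz. The map $F_-$ has no eigenvalue on the imaginary axis and has one with positive real part.
\end{lem}

\begin{pf}
The quadratic part of $V$ at $x_\pm$ is
\[
Q_\pm=\tfrac12\delta\omega^TJ\delta\omega\pm\tfrac k2|\delta r|^2+\tfrac k2|\delta\hat r-\delta r|^2,
\]
with $\delta r\perp e$, and $\dot Q_\pm=-k|\delta\hat r-\delta r|^2$. On a periodic or constant solution in $E_\pm$, therefore, $\delta\hat r=\delta r$, and both are constant. Then $e\times\delta\omega=0$ and $e^TJ\delta\omega=0$, so $\delta\omega=0$. Euler's equation gives $e\times\delta r=0$, so the solution is zero. This excludes eigenvalues on the imaginary axis. As $Q_+$ is positive definite, $F_+$ is Hurwitz. At $x_-$, a solution starting from $(\delta r,0,\delta r)\ne0$ has $Q_-<0$ and cannot tend to zero.
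\end{pf}

\emph{Proof of Theorem~\ref{thm:main}(ii)--(iii).} For a given $J$, let $\Psi(x,\rho,a)$ be the state at time $3$ under \eqref{eq:tau}, with $\rho,a$ regarded as free parameters. Solutions are complete by \eqref{eq:mu}. The right-hand side is polynomial in $(x,\rho,a)$ and continuous in $t$, so $\Psi$ is real analytic. The functions $D$, $S$ and $\tilde\rho$ of $x$ are analytic as well. By \eqref{eq:A}, the states $x_n:=x(3n)$ obey $x_{n+1}=P(x_n)$, where
\[
P(x):=\Psi\big(x,\rho(x),\alpha(x)\big)
\]
is continuous. By \eqref{eq:mu},
\begin{equation}\label{eq:mustep}
\mu(P(x))=\mu(x)+\alpha(x).
\end{equation}

Lemma~\ref{lem:defect} has two immediate consequences. First, $D=\mu=0$ implies $x\in\{x_+,x_-\}$. Second, $S=0$ implies $D=0$, $r=\pm e$ and $\mu^2Je\times e=0$. Under A.2, therefore,
\begin{equation}\label{eq:Szero}
S(x)=0\iff x\in\{x_+,x_-\}.
\end{equation}

\emph{Step 1: choice of $\varepsilon_0$.} By Lemma~\ref{lem:threshold}, the set $\mathcal K_0:=\{\xi\in\Xi:\mu=0,\ D\le D_0\}$ is compact. By \eqref{eq:defect}, $S\le C_1D$ on it. Let $C_2$ bound $|\omega|$ on $[0,3]$ for all motions from $\mathcal K_0$ with probing amplitude in $[0,1]$ and $a=0$. Neither constant depends on $J$ or $\varepsilon$. On $\mathcal K_0$ one has $\alpha=0$ and $\rho\le\varepsilon C_1D$, so \eqref{eq:Vdot} gives
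\[
V(P(x))\le V(x)-kD+\varepsilon C_1C_2D .
\]
Take $\varepsilon_0:=\min\{1/2,\,k/(2C_1C_2)\}$. When $\rho=0$, in particular when $D\ge D_0$, the whole period is passive. Therefore
\begin{equation}\label{eq:descent}
V(P(x))\le V(x)-\tfrac k2D(x)\quad\text{if }\mu=0\text{ or }\rho=0 .
\end{equation}
From now on $J$ is fixed and satisfies A.1--A.2.

\emph{Step 2: the equilibria are hyperbolic.} Near $x_\pm$, the function $\rho=\tilde\rho$ is analytic and nonnegative, and it vanishes only at $x_\pm$ by \eqref{eq:Szero}. In particular $d\rho(x_\pm)=0$. For such initial states $|Jr\times r|$ is bounded below on $[0,1]$, by A.2. Squaring and integrating \eqref{eq:defect} gives $\mu^4\le CS$, and hence
\[
\rho\ge c\mu^4\quad\text{near }x_\pm .
\]
Write $\alpha=-\varepsilon(\mu-g)/(1+\mu^2)$ with $g:=\mu^{13}/(\rho^2+\mu^{12})$. In a punctured neighbourhood of $x_\pm$,
\begin{gather*}
|g|\le C|\mu|^5,\qquad |\partial_\mu g|\le13\mu^{12}/\rho^2\le C\mu^4,\\
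|\partial_\rho g|\le2|\mu|^{13}/\rho^3\le C|\mu| .
\end{gather*}
So $g$ is a $C^1$ function of $x$ near $x_\pm$, with zero derivative at $x_\pm$. This is the reason for the exponent $12$ in \eqref{eq:alpha}. It follows that $P$ is $C^1$ near $x_\pm$ and that $d\alpha=-\varepsilon\,d\mu$ at $x_\pm$.

The derivative $dP(x_\pm)$ thus equals $\exp(3F_\pm)$ on $E_\pm$. By \eqref{eq:mustep} its remaining eigenvalue is $1-\varepsilon$. By Lemma~\ref{lem:lin}, both derivatives are invertible, $x_+$ is a hyperbolic sink, and $x_-$ is a hyperbolic saddle. By the stable manifold theorem \citep{Shu87}, the orbits that stay near $x_-$ lie in a $C^1$ submanifold $W$ of positive codimension and converge exponentially. Near $x_\pm$ one also has $|x(t)-x_\pm|\le C|x_n-x_\pm|$ for $t\in[3n,3n+3]$. Hence $x_+$ is exponentially stable, its basin is open, and any solution with $x_n\to x_\pm$ converges exponentially.

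\emph{Step 3: boundedness.} By \eqref{eq:alpha} and \eqref{eq:mustep}, $\mu_{n+1}=(1-\kappa_n)\mu_n$ with $\kappa_n\in[0,\varepsilon]$. So $\mu_n$ converges monotonically to some $\mu_\infty$, and $|\mu_n|\le|\mu_0|$. If $\rho(x_n)=0$, then $V(x_{n+1})\le V(x_n)$. If $\rho(x_n)>0$, Lemma~\ref{lem:threshold} puts $x_n$, and hence $x_{n+1}$, in a compact set that does not depend on $n$. Thus $(x_n)$ is bounded.

\emph{Step 4: convergence.} The set $\Omega$ of limit points of $(x_n)$ is nonempty and compact, $P(\Omega)=\Omega$, and $\mu=\mu_\infty$ on $\Omega$. By \eqref{eq:mustep}, $\alpha=0$ on $\Omega$. So at each point of $\Omega$ either $\mu=0$ or $\rho=0$, and \eqref{eq:descent} applies.

Suppose $x\in\Omega$ and $V(P(x))\ge V(x)$. Then $D(x)=0$. If $\mu=0$, this gives $x\in\{x_+,x_-\}$. If $\rho=0$, then $\varepsilon D_0S(x)=0$, and \eqref{eq:Szero} gives the same conclusion.

This applies to any minimizer of $V$ on $\Omega$. It also applies to a preimage in $\Omega$ of any maximizer, and that preimage is then a fixed point. So all minimizers and maximizers belong to $\{x_+,x_-\}$. If $x_+\in\Omega$, then $x_n\to x_+$ by Step~2. Otherwise $V$ is constant on $\Omega$, and $\Omega=\{x_-\}$. Together with Step~2, this proves (ii).

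\emph{Step 5: the exceptional set.} The states attracted by $x_-$ lie in $\bigcup_nP^{-n}(W)$. It remains to show that preimages of null sets under $P$ are null. On $\{\tilde\rho\le0\}$, $P$ agrees with the diffeomorphism $\Psi(\cdot,0,0)$. On $\{\tilde\rho>0\}$, it agrees with the map $\tilde P$ obtained by using $\tilde\rho$ in place of $\rho$, both in $\Psi$ and in \eqref{eq:alpha}. This map is analytic on the open set
\[
U:=X\setminus\{\tilde\rho=\mu=0\}.
\]
The set $U$ is connected. Indeed, $\{\mu>0\}$ and $\{\mu<0\}$ are connected, their union is dense in $U$, and they are joined through any point near $x_+$, other than $x_+$, at which $\mu=0$. By Step~2, the Jacobian determinant of $\tilde P$ is nonzero at such a point. By analyticity it vanishes only on a null subset of $U$, outside which $\tilde P$ is a local diffeomorphism. So preimages of null sets are null, and (iii) follows. \hfill$\Box$

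If periodicity and the stability claim are given up, the same construction stops every body, including a sphere.

\begin{cor}\label{cor:all}
There is a continuous aperiodic controller, independent of $J$ and with the torque bound of Theorem~\ref{thm:main}, such that for every $J\in\mathcal J$ every solution converges to $x_+$ or to $x_-$.
\end{cor}

\begin{pf}
Let $\chi:=\max\{D_0-D,0\}$. In the $n$th period use $\rho=\varepsilon2^{-n}\chi$ and $\alpha=-\varepsilon\chi\mu/(1+\mu^2)$. The proof of Theorem~\ref{thm:main}(i) applies for each $n$ and gives a continuous functional $\mathcal A_n$. Step~3 is unchanged, and $\sum|a_n|\le|\mu_0|$. So the motion is bounded and $\tau-\tau_0$ is integrable. By \eqref{eq:Vdot}, $V$ converges and $D(x_n)\to0$. Then $a_n\to0$ forces $\mu_n\to0$. Every limit point of $(x_n)$ has $D=\mu=0$ and is thus $x_+$ or $x_-$. Since $V(x_+)\ne V(x_-)$, only one of them occurs. Convergence between the times $3n$ follows from $\rho_n,a_n\to0$.
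\end{pf}

\section{A smooth design for known inertia}\label{sec:smooth}

When $J$ is known, nothing has to be stored or estimated. It is enough to twist the body back and forth about the measured direction, with an amplitude set by the pointing error. The feedforward terms below are those of passivity-based attitude tracking, see \cite{Tay08}. The point is that, for a twist about $r$, they can be computed from $r$ alone.

\begin{thm}\label{thm:smooth}
Let $J$ be known and satisfy A.1--A.2. For any $k,\gamma>0$, consider the controller
\begin{align*}
\dot{\hat r}&=r-\hat r,\\
\dot\lambda&=-\lambda+\gamma|e\times r|^2\sin t,\\
\tau&=k(e+\hat r)\times r+\dot\lambda\,Jr-\lambda^2Jr\times r .
\end{align*}
Every closed-loop solution $(x,\lambda)$ converges to $(x_+,0)$ or to $(x_-,0)$. The first is uniformly asymptotically stable and attracts almost all initial conditions. If $|\hat r(0)|\le1$ and $|\lambda(0)|\le\gamma$, then $|\tau|\le2k+J_M(2\gamma+\gamma^2)$.
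\end{thm}

\begin{pf}
The set $|\hat r|\le1$, $|\lambda|\le\gamma$ is forward invariant, which gives the torque bound. Let $z:=\omega-\lambda r$. By Fact~\ref{fact:K},
\begin{equation}\label{eq:z}
\dot r=r\times z,\qquad J\dot z=Jz\times z+\lambda\,z\times Kr+\tau_0 .
\end{equation}
The term in $\lambda$ is orthogonal to $z$. Hence
\[
\tfrac{d}{dt}V(r,z,\hat r)=-k|\hat r-r|^2 .
\]
Also $|\lambda(t)|\le\max\{|\lambda(0)|,\gamma\sup|e\times r|^2\}$. So all solutions are bounded and $(x_+,0)$ is stable.

By LaSalle's principle for periodic systems, every solution approaches the set of bounded complete solutions with $\hat r\equiv r$. On such a solution $r$ is constant and $z=\sigma(t)r$. Since $r\times Kr=2Jr\times r$, equation \eqref{eq:z} becomes
\[
\dot\sigma\,Jr=(\sigma^2+2\lambda\sigma)\,Jr\times r+k\,e\times r .
\]
The scalar product with $r$ shows that $\sigma$ is constant. If $e\times r\ne0$, then $\lambda$ is not constant. This forces $\sigma Jr\times r=0$ and then $e\times r=0$, a contradiction. So $r=\pm e$. Now $\dot\lambda=-\lambda$, and boundedness on $\mathbb{R}$ gives $\lambda=0$. Finally $\sigma^2Je\times e=0$, so $\sigma=0$ by A.2.

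In the variables $(r,z,\hat r,\lambda)$, the linearization at $(x_-,0)$ is that of the passive loop together with $\dot\lambda=-\lambda$. By Lemma~\ref{lem:lin}, the period map, which is a diffeomorphism, has an eigenvalue outside the unit circle there. The orbits that stay near this point lie in a centre-stable manifold of positive codimension \citep[Theorem III.7]{Shu87}. The union of its preimages is a null set.
\end{pf}

\section{Obstructions}\label{sec:limits}

The next result accounts for A.2, for the time dependence, and for the fact that the exponential controller is only continuous. A \emph{rest state} of a causal controller is an internal state from which it produces $\tau\equiv0$ when it measures $r\equiv e$. Any controller for which $(r,\omega)=(e,0)$ is an equilibrium has one.

\begin{thm}\label{thm:limits}
Let $J=J^T\succ0$ be known.
\begin{itemize}
\item[(i)] If $Je\times e=0$, no causal controller that uses only $r$ makes $(e,0)$ a locally attractive equilibrium.
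\item[(ii)] For any $e$, no controller $\dot\eta=f(\eta,r)$, $\tau=h(\eta,r)$, with $\eta\in\mathbb{R}^\nu$ and $f,h$ continuous, makes an equilibrium $(e,0,\eta_*)$ locally asymptotically stable.
\item[(iii)] Suppose that a causal controller, started from its rest state, satisfies for each $T>0$ a bound
\[
|\tau(t)|\le C_T\max_{[0,t]}|r-e|,\qquad t\in[0,T],
\]
for all $r$ uniformly close to $e$. Then the equilibrium is not exponentially stable.
\end{itemize}
\end{thm}

\begin{pf}
(i) Start the controller from its rest state. For every $\sigma$, the motion $r\equiv e$, $\omega\equiv\sigma e$, $\tau\equiv0$ solves the closed loop.

(ii) The obstruction is of the kind found by \cite{Cor94} for $\dot x=u$, $y=x^2$. An asymptotically stable equilibrium of a continuous vector field is an isolated zero of index $\pm1$, see \cite[Theorem 52.1]{KZ84} and \cite[Section 11.1]{Cor07}. Take a chart $q$ of $\mathbb{S}^2$ at $e$, and put $v:=\dot q$ and $\sigma:=r^T\omega$. Then $\omega$ is linear in $(v,\sigma)$, and the closed loop reads
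\[
\dot q=v,\quad (\dot v,\dot\sigma)=Q_q(v,\sigma)+G(q)h,\quad \dot\eta=f,
\]
where $Q_q$ is homogeneous quadratic and $f,h$ depend only on $(\eta,q)$. Replace $Q_q(v,\sigma)$ by $Q_q(\theta v,\sigma)$, with $\theta\in[0,1]$. Every zero has $v=0$, so the zeros and the index do not change. At $\theta=0$ the field is unchanged by the reflection $\sigma\mapsto-\sigma$ of its argument. Its index thus equals its own opposite, and is zero.

(iii) Start from $r=e$, $\omega=\sigma e$, and suppose that $|r-e|+|\omega|\le C|\sigma|\exp(-ct)$ for all small $\sigma$. Fix $T$ with $C\exp(-cT)\le1/2$. One has $\dot r(0)=0$ and, on $[0,T]$,
\[
|\ddot r(t)|+|\dot\omega(t)|\le C'\big(\sigma^2+\max_{[0,t]}|r-e|\big).
\]
Gronwall's lemma gives $|r-e|=O(\sigma^2)$ on $[0,T]$. Hence $\omega(T)=\sigma e+O(\sigma^2)$, which contradicts $|\omega(T)|\le|\sigma|/2$ for small $\sigma\ne0$.
\end{pf}

By Gronwall's lemma, the bound in (iii) holds for every finite-dimensional controller that is locally Lipschitz in $(\eta,r)$, locally uniformly in time. In particular, the controller of Theorem~\ref{thm:smooth} does not give exponential stability.

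\section{Example}\label{sec:example}

The difficulties can be seen in a case that is solvable by hand. Take $e={\tt col}(1,1,0)/\sqrt2$ and
\[
J={\tt diag}(2+\beta,\,2,\,2-\beta),\qquad 0<\beta\le1 .
\]
The value $\beta=1$ gives the body used in \cite{Sar16}. All these bodies satisfy A.1--A.2 with $J_m=1$ and $J_M=3$. For a pointing error $\theta\in[0,\pi/4)$, let $r={\tt col}(\cos\phi,\sin\phi,0)$ with $\phi=\pi/4-\theta$. The state $(r,\sigma r,r)$ is an equilibrium of the passive loop exactly when
\[
\beta\sigma^2=\frac{2k\sin\theta}{\cos2\theta}.
\]
The passive loop can therefore remain at any spin rate. A small spin leaves only a trace of order $\sigma^2$ in the measurement, and both signs leave the same trace. Moreover, the measurement determines only the product $\beta\sigma^2$. Without probing, a slow spin thus looks exactly like arbitrarily fast spins, in either sense, of more nearly spherical bodies. Lemmas~\ref{lem:inj} and~\ref{lem:alias} show that any positive probing amplitude removes these ambiguities. By Theorem~\ref{thm:main}, a single controller stops every body in the family.

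\section{Conclusions--Perspectives}

One fixed direction is enough to detumble a fully actuated rigid body from any speed, with small torque and with only bounds on the inertia. Rest at a prescribed pointing can be asymptotically stabilized exactly when the pointing axis is not principal. In that case continuous periodic feedback makes it exponentially stable and almost globally attractive. The excitation is produced by the controller and vanishes as the body comes to rest.

For an unknown inertia the result is one of feasibility. The functional $\mathcal A$ involves the nonconvex fit \eqref{eq:hausdorff} in fourteen variables, and neither its computational cost nor its sensitivity to noise has been quantified. No numerical tests are reported. The main open question is whether a closed-form finite-dimensional controller, like that of Theorem~\ref{thm:smooth}, can also dispense with the inertia. Another is whether fewer than three torques suffice.

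\end{document}
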